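# Near-Shortest Reactive Navigation in Known Polygonal Environments Using a Single Change of Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how short the paths of a reactive planner can be when it works through one change of coordinates, chosen without reference to start or goal. For every known, static, planar polygonal freespace and every $\varepsilon>0$, we construct a diffeomorphism from its universal cover onto a convex model space. A fully actuated robot that heads straight for the nearest copy of the goal, in the model's Hilbert metric, then reaches every goal from every start. Its path has length at most $(2/\sqrt3)\,d+\varepsilon$, where $d$ is the shortest-path distance, and is optimal up to $\varepsilon$ in a hexagonal norm. For simple polygons, a closed-form homeomorphism achieves the factor $\sqrt2+\varepsilon$ with no additive term, while no convex model can guarantee a factor below $1.002$. In contrast, a sphere-world model whose controller strictly decreases the model distance to the goal admits no uniform bound, even with one obstacle.

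## 1 Introduction

This paper measures what a robot loses in path length by planning in a simplified model of its environment. Vasilopoulos, Pavlakos, Schmeckpeper, Daniilidis and Koditschek [1] deform a polygonal freespace into a convex region punctured by disks, steer greedily toward the goal there, and pull the command back. Their deformation depends on the obstacles alone, so one map serves every goal. They prove safety and convergence, and make no claim about length. We ask whether one goal-independent map can make all trajectories nearly shortest at once.

### 1.1 Motivation and Prior Work

**Navigation Transformations.** Planning through a diffeomorphism onto a sphere world goes back to Rimon and Koditschek [2], and later variants use point worlds [3, 4]. The planner of [1] builds the map online and applies the controller of Arslan and Koditschek [5] in the model. Feedback laws designed for short paths exist for convex obstacles [6]. We know of no length bound for transformation-based planners that is uniform over polygonal environments with obstacles.

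**Conformal Maps and Straightening.** In a simply connected domain, the Gehring–Hayman theorem [7] makes hyperbolic geodesics shortest up to a universal factor. The Riemann map, followed by passage to the Klein disk, turns them into segments; see [8] for related planners. The factor is at least $\pi/2$, because these paths are asymptotically semicircles near a straight wall. Aichholzer et al. [9] showed that shortest paths in a polygon can violate Pappus's theorem, and one of our lower bounds makes their obstruction quantitative. Our closed-form map is a continuous relative of the duality between squaregraphs and chord diagrams [10].

**Convex Projective Geometry.** Segments are shortest paths for the Hilbert metric of a convex set, and the Hilbert metric of a triangle is isometric to a hexagonal norm [11]. The theory of affine spheres associates convex sets with surfaces carrying cubic differentials [12–15]. The resulting geometry resembles that of a triangle where the differential is large [16, 17]. The result closest to ours is due to Reid [18], who builds on work of Nie. It gives convergence to a polygonal Finsler metric on closed surfaces, away from the zeros of the differential. Near a wall, the geometry differs from that of a triangle, and shortest paths may follow walls for their whole length. Our main technical step shows that walls nevertheless cost nothing in the limit.

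### 1.2 Summary of Contributions

All results concern a fully actuated robot in a known, static, planar polygonal freespace.

Theorem 1 gives one smooth map under which every trajectory has length at most $(2/\sqrt3)\,d+\varepsilon$, for any number and shape of obstacles. The factor is about $1.155$. The model has no obstacles, but contains one copy of the goal for each homotopy class of routes. Its own metric selects the route.

Theorem 2 treats simple polygons, which arise in [1] when all obstacles merge into the boundary. It removes the additive term with the factor $\sqrt2+\varepsilon$, which for small $\varepsilon$ is below anything the Riemann map can achieve. This map is a homeomorphism evaluated from four ray queries.

Theorem 3 shows that two choices in [1] each rule out a uniform bound: representing obstacles by disks under a distance-decreasing controller, and keeping the convex hull as the outline of the model. It also gives the lower bound $1.002$. We do not determine the best Euclidean factor.

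### 1.3 Organization of the Paper

Section 2 states the problem. Section 3 constructs the diffeomorphism, and Section 4 gives the controller and the main theorem. Section 5 describes the closed-form map, Section 6 the lower bounds, and Section 7 the remaining questions. Proofs are collected in the Appendix.

## 2 Problem Formulation

We identify the plane with $\mathbb C$. Obstacles have already been dilated by the robot's radius, so the robot is a velocity-controlled point.

**Assumption 1.** The freespace $F$ is a known, bounded, connected open set whose boundary consists of $n+1$ disjoint simple polygons, $n\ge0$.

This corresponds to a single mode of the hybrid system in [1], with no unknown obstacles. With $\omega=e^{2\pi i/3}$, define the *hexagonal norm*

$$N(v)=\max_j 2\operatorname{Re}(\omega^jv)-\min_j 2\operatorname{Re}(\omega^jv),\qquad 3|v|\le N(v)\le2\sqrt3\,|v|. \tag{1}$$

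Up to scale, $N(v)$ is the largest wheel speed of a symmetric three-wheeled omnidirectional base translating with velocity $v$.

| Symbol | Meaning |
|---|---|
| $\ell,\ \ell_N,\ \ell_1$ | Euclidean, hexagonal and $L^1$ length |
| $d,\ d_N,\ d_1$ | Corresponding shortest-path distances in $F$ |
| $TF$ | The freespace enlarged by a factor $T$ |
| $\delta$ | Euclidean distance to the boundary of the domain in use |
| $\Omega,\ h$ | Model space and the map onto it |
| $H,\ \ell_H$ | Pulled-back Hilbert norm and its length |

*Table 1. Principal notation.*

We seek one map $h$ onto a convex set such that straight motion in the model pulls back to a nearly shortest path for every start $x$ and goal $x_d$.

## 3 The Diffeomorphism Between the Freespace and the Model Space

In this section $G$ is a polygonal freespace, a half-plane, or $\mathbb C$ (where $\delta=\infty$). The last two arise as limits of translates of $TF$.

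### 3.1 The Conformal Factor

The construction starts from the Tzitzéica equation

$$u_{z\bar z}=e^u-e^{-2u}. \tag{2}$$

**Definition 1.** A smooth solution of (2) on $G$ is *admissible* if $u\ge0$ and $e^{u/2}\ge c/\delta$ for some $c>0$.

For an admissible solution, the metric $e^u|dz|^2$ is complete. Existence and uniqueness are known in much greater generality [19]. We include a proof for the sake of the bounds.

**Lemma 1.** *There is exactly one admissible solution on $G$, and*

$$\max(1,c/\delta)\le e^{u/2}\le2\max(1,1/\delta). \tag{3}$$

*The same $c$ serves for all the domains $TF$.*

*Proof.* See Appendix A.

### 3.2 The Map

Equation (2) is the compatibility condition of the linear system

$$\psi_{z\bar z}=e^u\psi,\qquad \psi_{zz}=u_z\psi_z+e^{-u}\psi_{\bar z}. \tag{4}$$

Its real solutions on the universal cover $\widetilde G$ form a three-dimensional space $V$, parametrized by their value and gradient at any one point. We use the following known result.

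**Proposition 1** (Cheng–Yau [12], Li [13], Wang [14]). *If $u$ solves (2) and $e^u|dz|^2$ is complete, then $V$ has a basis $\psi_0,\psi_1,\psi_2$ with $\psi_0>0$ such that*

$$h=(\psi_1/\psi_0,\ \psi_2/\psi_0) \tag{5}$$

*is a diffeomorphism of $\widetilde G$ onto a bounded convex open set $\Omega\subset\mathbb R^2$.*

This is [15, §2.1.5 and Theorem 2.3] for the metric $2e^u|dz|^2$ and the cubic differential $2\,dz^3$. We always take $u$ admissible. A *straight arc* is the preimage under $h$ of a segment, or the projection of that preimage to $G$.

The elements of $V$ are the products of $\psi_0$ with affine functions of $h$. Hence

$$H(v)=\sup_{\psi\in V,\ \psi>0}d\log\psi\,(v)-\inf_{\psi\in V,\ \psi>0}d\log\psi\,(v) \tag{6}$$

is the pullback of the Hilbert norm of $\Omega$. That norm assigns to a vector $w$ at $y$ the value $1/t_++1/t_-$, where $y\pm t_\pm w\in\partial\Omega$. Segments minimize Hilbert length, and closed Hilbert balls are compact. Deck transformations permute the positive solutions, so $H$ descends to $G$.

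For $G=\mathbb C$ we have $u=0$, and $V$ is spanned by the functions $e^{2\operatorname{Re}(\omega^jz)}$. Each dominates the other two in some direction, so positive solutions have nonnegative coefficients. Thus $H=N$ in this case.

### 3.3 Metric Properties of the Map

The first lemma concerns pointwise behavior. Versions of (a) and (b) are due to Benoist and Hulin [20], and a version of (c) to Reid [18].

**Lemma 2.**

*(a) $2e^{u/2}|v|\le H(v)\le4e^{u/2}|v|$.*

*(b) Suppose that each compact subset of $G$ eventually lies in $G_k$, and that the admissible solutions $u_k$ tend to $u$ in $C^2_{\rm loc}$. Then $H_k\to H$ locally uniformly. Straight arcs with convergent initial data converge on bounded intervals of the parameter $d\sigma=e^{u/2}|dz|$.*

*(c) For each $\eta>0$ there is $b$, independent of $G$, such that $(1-\eta)N\le H\le(1+\eta)N$ wherever $\delta\ge b$.*

Near a wall we need the lower bound of (c) only after integration along a straight arc. The next two lemmas supply it.

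**Lemma 3.** *For each half-plane and each $\eta\in(0,1)$ there is $B$ such that every straight arc satisfies $\ell_H\ge(1-\eta)\ell_N-B$.*

**Lemma 4.** *For each $F$ and each $\eta\in(0,\frac12)$ there are $L,M>0$ with the following property. If $T\ge M$, every straight arc in $TF$ with $\ell_N=L$ that starts at distance at least $M$ from all vertices has $\ell_H\ge(1-2\eta)L$.*

*Proofs.* See Appendix A.

## 4 Reactive Controller

Let $h_T:\widetilde F\to\Omega$ be enlargement by $T$ followed by the map (5) for $G=TF$. The images of the lifts of $x_d$ are the *copies* of the goal. They form a closed discrete subset of $\Omega$, and there is only one when $n=0$.

The robot lifts its initial position to $\tilde x$ and selects a copy $y_d$ nearest to $h_T(\tilde x)$ in the Hilbert metric. It then applies

$$\dot{\tilde x}=-k\,[Dh_T(\tilde x)]^{-1}\big(h_T(\tilde x)-y_d\big),\qquad k>0. \tag{7}$$

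Up to speed, this is the law of [1] for a model without obstacles. The model state moves along a segment to $y_d$, so the robot stays in $F$ and converges to $x_d$ from every start. The selected copy remains a nearest one throughout.

**Theorem 1.** *Let $F$ satisfy Assumption 1 and let $\varepsilon>0$. There is $T_0=T_0(F,\varepsilon)$ such that, for all $T\ge T_0$ and all $x,x_d\in F$, the path $\gamma$ generated by (7) satisfies*

$$\ell_N(\gamma)\le d_N(x,x_d)+\varepsilon,\qquad \ell(\gamma)\le\frac2{\sqrt3}\,d(x,x_d)+\varepsilon. \tag{8}$$

*If an arbitrary copy of the goal is selected instead, then $\ell_N(\gamma)\le(1+\varepsilon)D+\varepsilon$, where $D$ is the infimum of $\ell_N$ over the homotopy class of $\gamma$.*

*Proof.* See Appendix B.

## 5 A Closed-Form Map for Simple Polygons

Let $n=0$. Choose orthogonal coordinates $(X,Y)$ in which no two vertices share an abscissa or an ordinate. Let $\beta$ map $\partial F$ homeomorphically onto the unit circle at constant speed.

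A *horizontal leaf* is a component of the intersection of $F$ with a horizontal line, and vertical leaves are defined likewise. The *chord* of a leaf joins the $\beta$-images of its endpoints. We would like to send each point to the crossing of the chords of its two leaves. That rule leaves triangular gaps at some reflex vertices, which we fill using a small parameter $\tau>0$.

**Definition 2.** A *spike* is a reflex vertex $p$ whose two edges both rise from it or both fall from it. Its *guide* $S$ is the vertical leaf leaving $p$ in the opposite direction. Its *band* consists of the horizontal leaves that cross $S$ at distance $t\tau$ from $p$, for $0<t<1$.

Let $m$ be the point where the chord of $S$ meets the chord of the horizontal leaf at distance $\tau$. The band leaf with parameter $t$ is *drawn* as two segments, joining the images of its endpoints to the *bend* $(1-t)\beta(p)+tm$. Every horizontal leaf outside the bands is drawn as its chord. Vertical leaves are drawn by the same rule with the axes exchanged.

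The *chord map* sends a point to the intersection of the drawings of its two leaves.

**Theorem 2.** *Let $n=0$ and $\varepsilon>0$. For all sufficiently small $\tau$, the chord map is a homeomorphism of $F$ onto the open unit disk. For all $x,x_d\in F$, the segment between their images pulls back to a path $\gamma$ with*

$$\ell_1(\gamma)\le(1+\varepsilon)\,d_1(x,x_d),\qquad \ell(\gamma)\le(1+\varepsilon)\sqrt2\,d(x,x_d).$$

*Proof.* See Appendix C.

Once the bands are tabulated, evaluating the map takes four axis-parallel ray queries, two table lookups and a fixed number of elementary operations. Unlike $h_T$, it is generally not differentiable everywhere.

## 6 Lower Bounds

A *sphere world* is a bounded convex open set with finitely many disjoint closed disks removed from it. Call a model control law *greedy* if, for every goal $y_d$, it is a locally Lipschitz field $v$ on this open set with $\langle v(y),y-y_d\rangle<0$ for $y\ne y_d$.

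The law used in [1, 5] is greedy. It satisfies $\langle v,y-y_d\rangle\le-|v|^2$, and it cannot vanish at an interior point other than the goal, since its local freespace contains a neighborhood of that point.

**Theorem 3.**

*(a) For all $n\ge1$ and $K>0$ there is a freespace with $n$ obstacles with the following property. For every homeomorphism onto a sphere world that takes obstacles to disks, and every greedy law, there are a goal and a nonempty open set of starts with $d\le7$ whose trajectories are longer than $K$.*

*(b) For every $K>0$ there is a simple polygon, with a square as convex hull and $d\le3$ throughout, such that every homeomorphism onto the open square pulls some segment back to a path longer than $K$.*

*(c) There is a pentagon such that every homeomorphism onto a convex open set pulls some segment back to a path with $\ell>1.002\,d$ and $d\ge0.4$.*

*Proof.* See Appendix D.

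In each part the excess length is bounded away from zero, so an arbitrarily small additive allowance does not affect the conclusion.

## 7 Conclusion and Future Work

### 7.1 Conclusion

In a known polygonal environment, one smooth change of coordinates can serve all starts and goals at a cost of under $15.5\%$ in length, plus an arbitrarily small additive term. It does so by unrolling the freespace around its obstacles. For simple polygons, the best worst-case factor attainable in this sense lies between $1.002$ and $2/\sqrt3$.

### 7.2 Future Work

Closing that gap is the main open question. We also do not know whether another map attains $2/\sqrt3$ without an additive term. The threshold $T_0$ comes from a compactness argument and is not explicit, and we have not studied the numerical conditioning of $h_T$. Finally, neither of our maps is the identity away from the obstacles, so accommodating the unknown convex obstacles of [1] would need a further idea.

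## Appendix

### A. Proofs of Results in Section 3

**Proof of Lemma 1.** The right side of (2) increases with $u$, so the comparison principle applies. On a disk $|\zeta-z|<r\le1$, the function

$$\log\frac{4r^2}{(r^2-|\zeta-z|^2)^2}$$

is a supersolution that blows up at the rim. Any solution defined near the closed disk therefore has $e^{u(z)}\le4/r^2$. This gives the upper bound in (3).

On $\mathbb C$, take $u=0$. Otherwise let $e^{u_0}|dz|^2$ be the multiple of the Poincaré metric for which $(u_0)_{z\bar z}=e^{u_0}$. On a half-plane, or on a bounded finitely connected domain with no point boundary component, $e^{u_0/2}\ge c/\delta$ for some $c>0$ [21]. This constant is invariant under dilation.

Exhaust $G$ by smooth bounded subdomains, and solve (2) on each with boundary values $\max(0,u_0)$. Both $0$ and $u_0$ are subsolutions, so the solutions lie above both. The upper bound and interior elliptic estimates give a subsequence converging to an admissible solution.

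If $u_1,u_2$ are admissible, then $w=u_1-u_2$ is bounded by (3). The complete metric $e^{u_2}|dz|^2$ has curvature at least $-2$, and its Laplacian satisfies $\Delta w\ge4(e^w-1)$ where $w>0$. The Omori–Yau principle [22] provides points along which $w\to\sup w$ and $\limsup\Delta w\le0$. Hence $w\le0$, and by symmetry $w=0$. ∎

**Proof of Lemma 2.** Parametrize the preimage of a full chord of $\Omega$ by Euclidean arclength, with $z'=e^{i\theta}$. By (4), each $\psi\in V$ satisfies along it

$$\psi''=2e^u\psi+2\operatorname{Re}(\psi_ze^{i\theta}Q),\qquad Q=u_ze^{i\theta}+e^{-u}e^{-3i\theta}+i\theta'.$$

The curve is the zero set of some $\chi\in V$ whose gradient on it is nonzero. Taking $\psi=\chi$ shows that $Q$ is real, that is,

$$\theta'=e^{-u}\sin3\theta-\operatorname{Im}(u_ze^{i\theta}). \tag{9}$$

Thus $Q=u'/2+e^{-u}\cos3\theta$. In the parameter $\sigma$, which ranges over all of $\mathbb R$ by completeness, we obtain

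$$\psi_{\sigma\sigma}=a\psi_\sigma+2\psi,\qquad a=e^{-3u/2}\cos3\theta\in[-1,1].$$

The restrictions of elements of $V$ give all solutions of this equation. An affine function positive on the chord agrees there with a nonnegative combination of supporting functions at its two ends. So every positive solution of the equation comes from a positive element of $V$. The logarithmic derivatives in (6) are therefore exactly the solutions, defined on all of $\mathbb R$, of

$$\lambda_\sigma=2+a\lambda-\lambda^2. \tag{10}$$

Such solutions have $|\lambda|\le2$, since otherwise they blow up in forward or backward time. The interval $[1,2]$ is forward invariant, so a limit of solutions started at times tending to $-\infty$ gives a global solution $\lambda_+$ with values in it.

This solution is unique. The difference $w$ of two such solutions obeys $w_\sigma=(a-\lambda_1-\lambda_2)w$ with coefficient at most $-1$, and can be bounded on $\mathbb R$ only if it vanishes. Since solutions do not cross, $\lambda_+$ is the largest global solution. Symmetrically, the smallest is the unique solution $\lambda_-$ with values in $[-2,-1]$. For $v$ tangent to the curve,

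$$H(v)=(\lambda_+-\lambda_-)\,e^{u/2}|v|,$$

which proves (a).

In (b), the arcs converge by continuous dependence in (9), so the coefficients $a_k$ converge locally uniformly. Any subsequential limit of $\lambda_{\pm,k}$ solves the limiting equation (10) with values in the same interval. It thus equals $\lambda_\pm$, and $H_k\to H$.

For (c), take points with $\delta\to\infty$ and translate them to the origin. By (3) and elliptic estimates, the solutions subconverge to an admissible solution on $\mathbb C$, which must be $0$. Now apply (b) and the identity $H=N$ on $\mathbb C$. The same argument shows that $u$ and $u_z$ tend to $0$ as $\delta\to\infty$. ∎

**Proof of Lemma 3.** Write the half-plane as $z=z_0+\mathbf e(\xi+i\nu)$, with $|\mathbf e|=1$ and $\nu>0$. By uniqueness, $u$ depends only on $\nu$, so $\partial_\xi$ acts linearly on $V$.

In the coordinates given by value and gradient at a point, the matrix of $\partial_\xi$ depends continuously on $(u,u_z)$ at that point. Its characteristic polynomial does not depend on the point. Letting $\nu\to\infty$ shows that its eigenvalues are those for $u=0$, namely $2\operatorname{Re}(\omega^j\mathbf e)$. We draw two consequences.

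First, the positive solutions have nonempty interior in $V$. Choose one with nonzero components in the generalized eigenspaces of the largest and smallest eigenvalues. Its normalized translates converge, in the two directions, to nonnegative eigenfunctions $\psi_\pm$ for those eigenvalues. They are positive, because a nonzero affine function that is nonnegative on an open set is positive there. Hence

$$\log(\psi_+/\psi_-)=N(\mathbf e)\,\xi+\varphi(\nu)$$

for a smooth function $\varphi$. By (6), the differential of this function is bounded in absolute value by $H$. Therefore

$$N(v)\le N(\mathbf e)|d\xi(v)|+2\sqrt3\,|d\nu(v)|\le H(v)+\big(|\varphi'(\nu)|+2\sqrt3\big)|d\nu(v)|. \tag{11}$$

Second, let $\chi\in V$ define the line containing a straight arc. On a level set of $\nu$, the function $\chi$ solves a third-order equation with constant coefficients and real characteristic roots. By Rolle's theorem it has at most two zeros there or vanishes identically. In the latter case the level set is the whole line. So either $\nu$ is constant on the arc, or it takes each value at most twice.

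By (3) and Lemma 2, there are $0<b_0<b$ such that $H\ge(1-\eta)N$ outside the strip $b_0\le\nu\le b$. Inside the strip, $\int|d\nu|\le2(b-b_0)$ along the arc. Integrating (11) there proves the lemma with $B=2(b-b_0)\big(\max_{[b_0,b]}|\varphi'|+2\sqrt3\big)$. ∎

**Proof of Lemma 4.** From (1), (3) and Lemma 2(a),

$$N\le\sqrt3\,\min(1,\delta/c)\,H. \tag{12}$$

Choose $B>0$ valid in Lemma 3 for the finitely many half-planes determined by the edges of $F$, and put $L=2B/\eta$. Suppose that $\gamma_k$ is a counterexample for $M=k$.

Since $\ell_H(\gamma_k)\le L=\ell_N(\gamma_k)$, inequality (12) gives $\max_{\gamma_k}\delta\ge c/\sqrt3$. Since $H(v)\ge2c|v|/\delta$, the function $\log\delta$ varies by at most $L/(2c)$ on $\gamma_k$. Thus $\delta$ is bounded away from zero on all these arcs.

Translate their initial points to the origin. The vertices recede to infinity and $T_k\to\infty$, so a subsequence of the domains converges to $\mathbb C$ or to a translate of an edge half-plane. By (3), the solutions subconverge to its admissible solution.

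The arcs have $\sigma$-length at most $L/2$. By Lemma 2(b), they subconverge to a straight arc with $\ell_N=L$ and $\ell_H\le(1-2\eta)L$. This contradicts $H=N$ in the plane, and contradicts $\ell_H\ge(1-\frac32\eta)L$ in the half-plane. ∎

### B. Proof of the Result in Section 4

We work in $TF$. Constants may depend on $F$, and $C_\eta$ also on $\eta$, but none depends on $T$ or on the path.

**Lemma 5.** *For each $\eta>0$ and all large $T$, every piecewise smooth path $\alpha$ from $p$ to $q$ in $TF$ is homotopic, with fixed ends, to a path of Hilbert length at most*

$$(1+\eta)^2\ell_N(\alpha)+C_\eta\Big(1+\log^+\frac1{\delta(p)}+\log^+\frac1{\delta(q)}\Big).$$

**Proof.** Choose a smooth compactly supported field $W$, with $|W|\le1$, whose inner product with the inward normal is positive on every closed edge of $F$. It exists by a partition of unity, because adjacent normals are never opposite.

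Near its boundary, $F$ is locally a half-plane, or the union or intersection of two half-planes. Hence there are $c_1,t_0>0$ such that, for $z\in TF$ and $0\le t\le t_0T$, the point $\rho_t(z)=z+tW(z/T)$ lies in $TF$ and

$$\delta(\rho_t(z))\ge\max\big(c_1t,\ \delta(z)-t\big).$$

Take $b$ from Lemma 2(c) and put $t_1=b/c_1$. For large $T$, the map $\rho_{t_1}$ is $(1+\eta)$-Lipschitz for $N$. So $\ell_H(\rho_{t_1}\circ\alpha)\le(1+\eta)^2\ell_N(\alpha)$.

Join this path to $p$ and $q$ along $\rho_t(p)$ and $\rho_t(q)$, for $0\le t\le t_1$. Integrating $H(v)\le8\max(1,1/\delta)|v|$ along these two segments gives the remaining term. ∎

**Proof of Theorem 1.** We treat both assertions together. For a nearest copy, a *competitor* of a subarc of $\gamma$ is any path with the same ends. For an arbitrary copy, it must also be homotopic to the subarc. In both cases, every subarc minimizes $\ell_H$ among its competitors.

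Put $\Lambda=\ell_N(\gamma)$, and let $D$ be the infimum of $\ell_N$ over competitors of $\gamma$. Fix $0<\eta\le1/10$.

*Step 1: little length is spent very close to the boundary.* For $j\ge0$, consider the part of $\gamma$ where $2^{-j-1}\le\delta\le2^{-j}$. Apply Lemma 5, with parameter $1$, to the subarc between the first and last such points. By minimality, that subarc has $\ell_H\le4\Lambda+C(j+1)$.

By (12), the part in question has $N$-length at most $C2^{-j}(\Lambda+j+1)$. Summing over large $j$ gives $r=r(\eta)>0$ such that the part of $\gamma$ in $\{\delta<r\}$ has $N$-length at most $\eta\Lambda+1$.

*Step 2: trimming the ends.* If all of $\gamma$ lies in $\{\delta<r\}$, then $\Lambda\le2$, and the bounds on $\Lambda$ below are trivial. Otherwise let $\gamma'$ run between the first and last points with $\delta\ge r$. Adding the two trimmed ends to a competitor of $\gamma$ gives a competitor of $\gamma'$. Step 1 and Lemma 5 yield

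$$\ell_N(\gamma')\ge(1-\eta)\Lambda-1,\qquad \ell_H(\gamma')\le(1+\eta)^2(D+\eta\Lambda)+C_\eta. \tag{13}$$

Taking $\eta=1/10$ and using $N\le\sqrt3H$, we get the preliminary bound

$$\Lambda\le4D+C_0 \tag{14}$$

for every straight arc, with $D$ the infimum over its homotopy class.

*Step 3: little length is spent near vertices.* Take $L,M$ from Lemma 4. For large $T$, the points of $TF$ within distance $M$ of the vertices form disjoint sectors. Distinct lifts of these sectors are at $N$-distance at least $c_2T$ in the universal cover, for some $c_2>0$. A lift of $\gamma'$ therefore meets at most $1+\Lambda/(c_2T)$ of them.

Two points of one lifted sector are at $N$-distance at most $7M$. By (14), the straight arc between them has $N$-length at most $28M+C_0$.

Cut $\gamma'$ into pieces of $N$-length $L$ and one shorter remainder. At most $C_\eta(1+\Lambda/T)$ pieces start in a sector, and Lemma 4 applies to all other full pieces. For $T$ large in terms of $\eta$, we conclude that

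$$\ell_H(\gamma')\ge(1-2\eta)^2\Lambda-C_\eta.$$

*Step 4: conclusion.* Combining this with (13) gives

$$\big[(1-2\eta)^2-\eta(1+\eta)^2\big]\Lambda\le(1+\eta)^2D+C_\eta.$$

Returning to $F$ divides both lengths by $T$, so there $\ell_N(\gamma)\le(1+O(\eta))D+C_\eta/T$. Choosing $\eta$ small and then $T$ large proves the assertion for arbitrary copies.

For a nearest copy, $D=d_N(x,x_d)$ is bounded on $F\times F$, so the multiplicative error can be absorbed into $\varepsilon$. The Euclidean bound in (8) then follows from (1). ∎

### C. Proof of the Result in Section 5

**Proof of Theorem 2.** Take $\tau$ smaller than the length of every guide, and smaller than half the least gap between vertex abscissas or between vertex ordinates. Guides are then drawn as chords. Write $\hat I$ for the drawing of a leaf $I$ in the open disk.

*Each family of drawings partitions the disk.* Cut $F$ along the horizontal leaves that end at vertices or bound bands. This gives trapezoids and triangles. The chords of the cuts are disjoint and divide the disk into convex regions in the same pattern.

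In a region that is not a band, the chord endpoints move strictly monotonically along two arcs, so the chords sweep it once. A band region is divided by $[\beta(p),m]$ into two convex parts. Each is swept once by segments with one end on an arc and the other on $[\beta(p),m]$.

Thus the height of the drawn leaf through a point is a continuous function on the disk. The same holds for vertical leaves and their abscissas.

*Drawings meet exactly when their leaves do.* Let $I$ be horizontal and $J$ vertical. If one is the guide of the other's band, the drawings meet exactly at the bend.

Otherwise, if $\hat I$ is bent, $\hat J$ lies on one side of the chord of its guide and can meet only the straight piece of $\hat I$ on that side. The symmetric statement also holds. So only one straight piece of each drawing is relevant. These pieces cannot overlap: one would contain the other's bend, or $I$ and $J$ would have the same two endpoints. The drawings therefore meet at most once, transversally.

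If the leaves share an endpoint, both relevant pieces issue from its image, and neither the leaves nor the drawings meet. If the four endpoints are distinct, both the leaves and the drawings meet precisely when the endpoints interlace.

The chord map is therefore a bijection with continuous inverse. By invariance of domain it is a homeomorphism.

*Length.* Fix a segment in the disk, with preimage $\gamma$. With finitely many exceptions, it meets each horizontal drawing in zero, one or two crossings, and two occur only in a band. A leaf crossed once separates the ends of $\gamma$, so every path $\alpha$ with those ends meets it.

The variation of a continuous function is the integral of the number of times it takes each value. Hence the variations of $X$ and $Y$ along $\gamma$ are finite, and

$$\operatorname{Var}_\gamma Y\le\operatorname{Var}_\alpha Y+2\sum_{\text{bands}}\mu,$$

where $\mu$ is the measure of the heights of the doubly crossed leaves in a band. We claim that $\mu\le C\tau\operatorname{Var}_\gamma X$, with $C$ independent of small $\tau$.

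Let $p$ be the spike and $S$ its guide. Choose a side of $S$ toward which at least one edge at $p$ extends. On that side, the vertical leaves meeting the band within a fixed small distance of $S$ belong to no vertical band. Their endpoints lie within $C|X-X(p)|$, along $\partial F$, of those of $S$. Consequently, if $q$ is a point of the band on that side, its image lies within $C|X(q)-X(p)|$ of the line of $\hat S$. Beyond the fixed distance, this holds because the disk is bounded.

The two pieces of each band drawing make angles with $\hat S$ that are bounded away from zero. Suppose the segment crosses both pieces. It then crosses $\hat S$ at a point $y_0$ that does not depend on the leaf. With $\hat S$ as vertical axis, its slope lies between the slopes of the two pieces, so it is bounded.

Let $q\in\gamma$ be the crossing on the chosen side. The slope bounds place the bend within

$$C|X(q)-X(p)|\le C\operatorname{Var}_\gamma X$$

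of $y_0$. As $\tau\to0$, the point $m$ tends to an interior point of the disk. So the bend moves at speed at least $1/(C\tau)$ as a function of height, which proves the claim.

Adding the corresponding inequality for $X$ gives $\ell_1(\gamma)\le\ell_1(\alpha)+C\tau\ell_1(\gamma)$. Take $\tau$ small, and use $\ell\le\ell_1$ and $d_1\le\sqrt2\,d$. ∎

### D. Proofs of Results in Section 6

**Proof of Theorem 3(a).** Place in the unit disk an obstacle with a long winding dead-end corridor, and put all other boundary outside the disk of radius $3$. Let $\Gamma$ be the circle of radius $2$. Make the corridor long enough to contain a point $p$ with $d(p,\Gamma)>K+1$.

The curve $h(\Gamma)$ encloses $y=h(p)$ and exactly one model disk, with center $y_*$ and radius $\rho$. The ray from $y_*$ pointing away from $y$ meets $h(\Gamma)$ at a point $y_d$, which we take as the goal. Then

$$|y-y_d|=|y-y_*|+|y_*-y_d|>\rho+|y_*-y_d|,$$

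so $y$ is farther from the goal than every point of the disk.

Follow the trajectory through $y$ backward. Its distance to $y_d$ increases. Until it meets $h(\Gamma)$, it therefore stays in a compact subset of the model that excludes the goal. On that set the distance grows at a rate bounded away from zero, so the trajectory meets $h(\Gamma)$ in finite time.

We have found a start and a goal on $\Gamma$, at distance at most $2\pi$, whose trajectory visits $p$. By continuous dependence, all nearby starts have trajectories longer than $K$. ∎

**Proof of Theorem 3(b).** Cut $k-1$ thin vertical notches into the unit square, from the top side down to height $1/4$, leaving $k\ge2$ teeth. Then $d\le3$. Mark a point at height $3/4$ in each tooth, and choose a smaller concentric square in the model that encloses their images.

The preimage of its boundary is a Jordan curve enclosing all the marked points. It must therefore reach above height $3/4$ in every tooth, so its length is at least $k$. One of the four sides pulls back to a path of length at least $k/4$. ∎

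**Proof of Theorem 3(c).** Use the pentagon with vertices $(-2,-2)$, $(2,-2)$, $(1,2)$, $(0,0)$, $(-1,2)$. Write $[PQ]$ for the pulled-back segment between two points. Suppose that $\ell([PQ])\le1.002\,d(P,Q)$ whenever $d(P,Q)\ge0.4$.

Put $s=0.064>\sqrt{1.002^2-1}$. If $d(P,Q)=|P-Q|\ge0.4$, then $[PQ]$ lies in an ellipse with foci $P,Q$ and semiminor axis at most $s|P-Q|/2$. Its vertical deviation from the line $PQ$ is thus at most

$$\frac{s\,|P-Q|^2}{2\,|X(P)-X(Q)|}. \tag{15}$$

Let $A=(-1,1)$, $B=(1,1)$, $A'=(-1,-1)$ and $B'=(1,-1)$. The arc $[AB]$ contains a point $M=(0,-\mu)$ with $\mu>0$. Since $d(A,B)=2\sqrt2$, we have $\mu\le0.004$. The arc $[A'B']$ contains a point $M'=(0,-1+\nu)$ with $|\nu|\le s$.

By (15), the arcs $[AB']$ and $[A'B]$ lie in the strips $|Y+X|\le2s$ and $|Y-X|\le2s$. They therefore meet at a point $R$ with $|Y(R)|\le0.128$, and neither contains an endpoint of the other. So $ABB'A'$ is a convex quadrilateral in the model, with $M$ and $M'$ on opposite sides.

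It follows that the points $P=[AM']\cap[A'M]$ and $Q=[BM']\cap[B'M]$ exist and lie on opposite sides of the diagonal $[AB']$. Pappus's theorem, applied in the model, gives $R\in[PQ]$.

At $P$ we have $|1+X|\le1.1$. Applying (15) to $[AM']$ and $[A'M]$ gives

$$|Y+2X+1|\le0.24,\qquad|Y-X|\le0.07.$$

Hence $P\in[-0.44,-0.23]\times[-0.46,-0.2]$, and $Q$ lies in the mirror image of this box. In particular $0.46\le d(P,Q)=|P-Q|\le1$, and $R$ lies more than $0.07$ above both points. Therefore

$$\ell([PQ])^2\ge|P-Q|^2+0.14^2>1.002^2\,|P-Q|^2,$$

a contradiction. ∎
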